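# Regression in point process models with a dependent number of points: limits of consistency and minimax rates

Claude

*Autonomous unpublished manuscript*

**Abstract**

A random sampling process is the unordered collection of the first $N$ terms of an iid sequence. Döhler and Rüschendorf showed that sieved least squares is universally consistent for the regression function if $N$ is independent of the sequence and has a finite moment of some order $r>6$. We determine, for every nondegenerate law of $N$, whether independence can be dropped. Their estimator, with a suitable sieve, is universally consistent under arbitrary dependence if and only if $EN=\infty$. Some estimator has this property if and only if $N$ has no finite exponential moment. For bounded responses and $s$-Hölder regression functions on $[0,1]^k$, we find the minimax squared $L^2$-risk up to constants when the tail of $N$ is polynomial or stretched exponential. For tail index $a>1$ it is of order $((\log n)^{a-1}/n)^{2s/(2as+k)}$.

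**Keywords:** nonparametric regression, random sampling processes, random sample size, identifiability, minimax lower bounds

## 1 Introduction

This paper asks how far the sampling assumptions in the consistency theorem of Döhler and Rüschendorf (2003, Theorem 2.1) can be weakened. That theorem carries the results of Lugosi and Zeger (1995) over to the random sampling processes of Rüschendorf (1989). It assumes that the number $N$ of points has a moment of order $r>6$ and is independent of the points. The first assumption is easily removed (Remark 3.3). We show that whether the second can be removed depends on the tail of $N$, and that light tails are the obstruction.

Dependence between the size and the content of a sample has been studied in several forms; see Molenberghs et al. (2014) for a review. In work on informative cluster sizes, such as Hoffman, Sen, and Weinberg (2001), the target is defined through a typical observed member of a cluster, so it is identified by definition. Our target belongs to the underlying iid sequence.

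For such sequences, Holroyd, Peres, and Steif (2014) give sharp conditions for a sum with an arbitrary random number of terms to be integrable. Shin, Ramdas, and Rinaldo (2019), extending Russo and Zou (2016), bound the risk of a sample mean taken at an arbitrary random time in one of finitely many sequences. They obtain consistency when the selected sample size tends to infinity. Ma et al. (2024) characterize the laws that can arise from nonignorable missingness and derive minimax rates when it affects a fraction of the data. Here every replication may be affected, and only the marginal law of $N$ is fixed. To our knowledge neither the consistency criteria nor the minimax rates below were known.

Let $P$ be a law on $\mathcal Z=\mathbb R^k\times\mathbb R$ and $q=(q_\ell)$ a law on $\{0,1,\dots\}$. A **$(P,q)$-process** is a point process

$$\Phi=\sum_{j=1}^N\varepsilon_{Z_j},$$

where $Z_j=(X_j,Y_j)$, $j\ge1$, are iid with law $P$, $N\sim q$, and the joint law of $N$ and $(Z_j)$ is arbitrary. We call it **independent** if $N$ is independent of $(Z_j)$. We observe $\Phi_1,\dots,\Phi_n$, generated by iid copies $(N_i,(Z_{ij})_j)$ of $(N,(Z_j))$. The task is to estimate $m(x)=E_P(Y\mid X=x)$ in the norm $\|\cdot\|$ of $L^2(P^X)$. Throughout, $q$ is **nondegenerate**, that is, not a point mass, and $\bar q(j)=\Pr(N\ge j)$.

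We use the function classes of Döhler and Rüschendorf.

**Condition A)** $\mathcal F_0$ is a VC-subgraph class of functions $\mathbb R^k\to[0,1]$ whose linear span is dense in $L^2(\mu)$ for every probability measure $\mu$.

Sigmoidal neural nets are the standard example. Let

$$\mathcal F(\beta,K)=\Big\{\sum_{i=1}^Kc_ig_i:\ g_i\in\mathcal F_0,\ |c_i|\le\beta\Big\}.$$

For deterministic $\beta_n,K_n\uparrow\infty$, their estimator is the pooled least squares estimator

$$\widehat m_n=\mathop{\arg\min}_{f\in\mathcal F(\beta_n,K_n)}\sum_{i=1}^n\sum_{j=1}^{N_i}(Y_{ij}-f(X_{ij}))^2. \tag{1.1}$$

We adopt the usual conventions that $\mathcal F_0$ is suitably measurable (say image admissible Suslin) and that measurable minimizers exist. For the consistency results it is enough to minimize the average loss up to $o(1)$.

An estimator sequence $(m_n)$ is **$q$-universally strongly (weakly) consistent** if $\|m_n-m\|\to0$ almost surely (in probability) for every $P$ with $EY^2<\infty$ and every $(P,q)$-process.

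Section 2 states the two consistency criteria and gives the construction behind our lower bounds for arbitrary estimators. The criteria are proved in Section 3. Section 4 treats minimax rates.

## 2 Limits of universal consistency and an embedding method

**Theorem 2.1 (Existence of universally consistent estimators)** *Let $q$ be nondegenerate.*

*a) If $Ee^{cN}<\infty$ for some $c>0$, then no estimator is $q$-universally weakly consistent. More precisely, there is $\eta=\eta(q)>0$ such that, for all laws $P\ll Q$ with $|dP/dQ-1|\le\eta$, some $(P,q)$-process has exactly the law of the independent $(Q,q)$-process.*

*b) There is a single estimator which is $q$-universally strongly consistent for every $q$ such that $Ee^{cN}=\infty$ for all $c>0$.*

**Theorem 2.2 (Universal consistency of pooled least squares)** *Let $q$ be nondegenerate and assume Condition A).*

*a) If $EN<\infty$, then (1.1) is not $q$-universally weakly consistent for any $\beta_n,K_n\uparrow\infty$.*

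*b) If $EN=\infty$, then there are $\beta_n,K_n\uparrow\infty$, depending only on $q$, for which (1.1) is $q$-universally strongly consistent.*

For $q=\mathrm{Poisson}(\lambda)$, Theorem 2.1 a) has a simple illustration. Here $\bar q(j)/\bar q(j-1)\le1-e^{-\lambda}$. Suppose that $dQ/dP\le(1-e^{-\lambda})^{-1}$. Accept $Z_j$ with probability $\frac{\bar q(j)}{\bar q(j-1)}\frac{dQ}{dP}(Z_j)$, and keep the points preceding the first rejection. The result is exactly a Poisson process with intensity measure $\lambda Q$, although the $Z_j$ are iid with law $P$.

In general there are two further difficulties. If $q_0=0$, then $Z_1$ is always observed and must have law $P$. For heavy tails, the observed sequence can imitate another law only for a limited time. The following construction deals with both.

Let $\ell_0<\ell_1$ be the two smallest points in the support of $q$. Put $H(j)=-\log\bar q(j)\in[0,\infty]$. Then

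$$H(j)\ge h_0:=-\log(1-q_{\ell_0})>0\qquad\text{for }j>\ell_0. \tag{2.1}$$

Fix $\eta_0\in(0,\frac12]$ so small that $w=2((1+\eta_0)^{\ell_0}-1)$ satisfies

$$w\le q_{\ell_1},\qquad 1-q_{\ell_0}+w\le(1-\eta_0)^{\ell_1}. \tag{2.2}$$

For a law $W$ on $\mathcal Z^{\mathbb N}$, let $W_j$ be the law of the first $j$ coordinates. Let $\Pi(W)$ be the law of $\sum_{j\le N}\varepsilon_{Z_j}$ when $N\sim q$ and $(Z_j)\sim W$ are independent.

**Theorem 2.3 (Embedding method)** *Let $Q$ and $P=(1+\psi)Q$ be laws on $\mathcal Z$ with $|\psi|\le\eta_0$. If*

$$W_{\ell_1}=Q^{\ell_1}\qquad\text{and}\qquad\bar q(j)W_j\le P^j\quad\text{for all }j>\ell_1, \tag{2.3}$$

*then $\Pi(W)$ is the law of a $(P,q)$-process.*

**Proof:** In the first step we change the law of the ordered sample without changing the point process. For $\emptyset\ne T\subset\{1,\dots,\ell_0\}$, let $T'$ be obtained by replacing the largest element of $T$ by $\ell_0+1$. On $\mathcal Z^{\ell_1}$ define

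$$u(z)=\sum_T\Big(\prod_{j\in T}\psi(z_j)-\prod_{j\in T'}\psi(z_j)\Big).$$

Then $|u|\le w$. Since $|T|=|T'|$, we have $\int hu\,dQ^{\ell_1}=0$ for every bounded symmetric $h$. Hence

$$\nu_{\ell_1}=(q_{\ell_1}+u)Q^{\ell_1},\qquad\nu_\ell=q_\ell W_\ell\quad(\ell\ne\ell_1)$$

are nonnegative measures, and $\nu_\ell$ has mass $q_\ell$. Draw a finite sequence $(N,Z_1,\dots,Z_N)$ with

$$\Pr(N=\ell,\ (Z_1,\dots,Z_\ell)\in\cdot\,)=\nu_\ell .$$

Its point process has law $\Pi(W)$.

In the second step let $A_j=\Pr(N\ge j,\ (Z_1,\dots,Z_j)\in\cdot\,)$. We claim that

$$A_j\le P^j\qquad\text{for all }j. \tag{2.4}$$

As $\int\psi\,dQ=0$, integration over $z_{\ell_0+1}$ removes the products over the sets $T'$. The marginal of $uQ^{\ell_1}$ on the first $\ell_0$ coordinates is therefore $P^{\ell_0}-Q^{\ell_0}$. Thus $A_j=P^j$ for $j\le\ell_0$. For $\ell_0<j\le\ell_1$, (2.2) gives

$$A_j\le(1-q_{\ell_0}+w)Q^j\le(1-\eta_0)^jQ^j\le P^j.$$

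For $j>\ell_1$ we have $A_j=\bar q(j)W_j$, and (2.3) applies.

In the last step we extend the finite sequence to an iid sequence. By (2.4), $R_j=P^j-A_j$ is a nonnegative measure, and $R_0=0$. The marginal of $R_j$ on the first $j-1$ coordinates is $R_{j-1}+\nu_{j-1}$. So there is a Markov kernel $\pi_j$ with

$$R_j=(R_{j-1}+\nu_{j-1})\otimes\pi_j .$$

For $j>N$, draw $Z_j$ from $\pi_j(Z_1,\dots,Z_{j-1};\cdot)$. By induction on $j$, the law of $(Z_1,\dots,Z_{j-1})$ restricted to $\{N<j\}$ is $R_{j-1}+\nu_{j-1}$, and that of $(Z_1,\dots,Z_j)$ is $R_j$. The full law of $(Z_1,\dots,Z_j)$ is thus $A_j+R_j=P^j$. □

The last step is a discrete form of the construction of a random time with a given Azéma supermartingale; see Li and Rutkowski (2012) and, for the connection with changes of measure, Kardaras (2015). For a single observation it is the rejection sampling criterion of Ma et al. (2024, Proposition 4).

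## 3 Uniform laws of large numbers at arbitrary random times

For the positive results we control each sequence $(Z_{ij})_j$ at all lengths simultaneously. The way in which $N_i$ is chosen then plays no role. Put

$$\mathcal H=\{(x,y)\mapsto g(x)g'(x),\ \ (x,y)\mapsto yg(x)\ :\ g,g'\in\mathcal F_0\},$$

$$\|\nu\|_{\mathcal H}=\sup_{h\in\mathcal H}\Big|\int h\,d\nu\Big|,\qquad D_\ell=\Big\|\sum_{j\le\ell}(\varepsilon_{Z_j}-P)\Big\|_{\mathcal H}.$$

The first lemma collects two standard facts.

**Lemma 3.1** *Assume Condition A) and $EY^2<\infty$.*

*a) $ED_\ell^2\le C_0^2\,\ell\,E(1+|Y|)^2$, where $C_0$ depends only on $\mathcal F_0$.*

*b) Let $\widehat P$ be a finitely supported law and $\beta K\ge1$. If $\widehat f$ minimizes $\int(y-f(x))^2d\widehat P$ over $\mathcal F(\beta,K)$, then*

$$\|\widehat f-m\|^2\le\inf_{f\in\mathcal F(\beta,K)}\|f-m\|^2+6(\beta K)^2\|\widehat P-P\|_{\mathcal H}.$$

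**Proof:** The $L^2$-covering numbers of $\mathcal F_0$ are polynomial, uniformly over probability measures (van der Vaart and Wellner (1996, Theorem 2.6.7)). The same then holds for $\mathcal H$ relative to the envelope $1+|y|$. For the products use the triangle inequality, and for the functions $yg(x)$ reweight the measure by $y^2$. Part a) is now the maximal inequality under a finite uniform entropy integral (ibid., Theorem 2.14.1).

For b), note that $\widehat f$ minimizes $\int(f^2-2yf)\,d\widehat P$, while $\int(f^2-2yf)\,dP=\|f-m\|^2-\|m\|^2$. On $\mathcal F(\beta,K)$ these two integrals differ by at most $3(\beta K)^2\|\widehat P-P\|_{\mathcal H}$. □

A random walk with negative drift and finite variance has an integrable maximum (Kiefer and Wolfowitz (1956)). We need a version for $D_\ell$.

**Lemma 3.2 (Uniform law at all lengths)** *Under the assumptions of Lemma 3.1 there is an integrable function $\Gamma\ge0$ of $(Z_j)$ such that*

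$$D_\ell\le2^{-p}\ell+2^{4p}\Gamma\qquad\text{for all integers }\ell,p\ge0. \tag{3.1}$$

**Proof:** Let $D_r^*=\max_{\ell\le r}D_\ell$. Doob's inequality and Lemma 3.1 a) give $E(D_r^*)^2\le Cr$. Put $G=2+|Y|+E|Y|$, which bounds $\|\varepsilon_Z-P\|_{\mathcal H}$. The Hoffmann-Jørgensen inequality (Ledoux and Talagrand (1991, Proposition 6.7)) yields

$$\Pr(D_r^*>4x)\le\Pr(D_r^*>x)^2+r\Pr(G>x)\le C^2r^2x^{-4}+r\Pr(G>x).$$

For $0<\eta\le1$ let $M(\eta)=\sup_{\ell\ge0}(D_\ell-\eta\ell)$. Then $M(\eta)\le\sum_r(D_r^*-\eta r/2)_+$, where $r$ runs through $1,2,4,\dots$. Integrating the tail bound over $x>\eta r/8$ gives

$$EM(\eta)\le\sum_r\Big(\frac{C'}{\eta^3r}+4r\,E[G;\,G>\eta r/8]\Big)\le\frac{2C'}{\eta^3}+\frac{64\,EG^2}{\eta}.$$

Hence $\Gamma=\sum_{p\ge0}2^{-4p}M(2^{-p})$ is integrable, and it satisfies (3.1). □

**Proof of Theorem 2.1:** a) Markov's inequality and (2.1) give $c'>0$ with $H(j)\ge c'j$ for all $j>\ell_0$. Take $\eta=\min(\eta_0,1-e^{-c'})$. For $j>\ell_1$,

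$$\bar q(j)Q^j\le(1-\eta)^jQ^j\le P^j,$$

so Theorem 2.3 applies with $W=Q^{\mathbb N}$.

Now let $Q_0$ be the law under which $X$ is uniform on $[0,1]^k$ and $Y$ is an independent fair sign. The laws $Q_0$ and $(1+\eta y)Q_0$ have the same design distribution and regression functions $0$ and $\eta$. They can generate identically distributed data, so no estimator is consistent for both.

b) Fix any class satisfying Condition A). Let

$$V_n=\max_{i\le n}\frac{N_i}{\log(3i)},\qquad L_n=\max(1,\lfloor V_n^{1/16}\rfloor),$$

and let $i_n$ be the first index attaining the maximum. Define $m_n$ as the least squares estimator over $\mathcal F(L_n,L_n)$ computed from the single process $\Phi_{i_n}$, with responses truncated to $[-L_n,L_n]$.

For every $c>0$ we have $\sum_i\Pr(e^{N/c}>3i)=\infty$. The second Borel–Cantelli lemma therefore gives $V_n\to\infty$ a.s.

For $L\in\mathbb N$ let $Y^L$ be the truncated response, $P^{(L)}$ the law of $(X,Y^L)$ and $m^L$ its regression function. Let $D_{i,\ell}^L$ be the quantity $D_\ell$ for the $i$-th truncated sequence. Its mean is at most $2C_0L\sqrt\ell$, and changing one point changes it by at most $2L$. The bounded differences inequality gives

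$$\Pr\Big(D_{i,\ell}^L>2C_0L\sqrt\ell+2L\sqrt{\ell\log(2i\ell L)}\Big)\le(2i\ell L)^{-2}.$$

This is summable over $i,\ell,L\ge1$. So almost surely there is $C(\omega)<\infty$ with

$$\frac{D_{i,\ell}^L}{\ell}\le C(\omega)L\sqrt{\frac{\log(2i\ell L)}{\ell}}\qquad\text{for all }i,\ell,L\ge1. \tag{3.2}$$

Take $i=i_n$, $\ell=N_{i_n}$ and $L=L_n$. For large $n$ we have $L\le V_n\le\ell$ and $\log(2i)/\ell\le1/V_n$. The square root in (3.2) is then $O(V_n^{-1/3})$. Lemma 3.1 b), applied to $P^{(L_n)}$, gives

$$\|m_n-m^{L_n}\|^2\le\inf_{f\in\mathcal F(L_n,L_n)}\|f-m^{L_n}\|^2+O(V_n^{5/16-1/3})\quad\text{a.s.}$$

Since $\|m^L-m\|^2\le E(Y^L-Y)^2\to0$ as $L\to\infty$, denseness implies $\|m_n-m\|\to0$ a.s. □

**Proof of Theorem 2.2:** a) Let $X\equiv x_0$ and let $Y$ be a fair sign, so that $m(x_0)=0$. Put $\eta=\min(q_{\ell_0},q_{\ell_1})$. Given the sequence, let $N=\ell_0$ with probability $q_{\ell_0}-\eta Y_{\ell_0+1}$ and $N=\ell_1$ with probability $q_{\ell_1}+\eta Y_{\ell_0+1}$. Every other value $\ell$ keeps probability $q_\ell$. Then $N\sim q$ and $E\sum_{j\le N}Y_j=\eta$. The pooled mean of the responses thus tends to $\eta/EN>0$ a.s.

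By denseness, some $g\in\mathcal F_0$ has $g(x_0)>0$. Once $\beta_ng(x_0)\ge1$ and a point has been observed, $\widehat m_n(x_0)$ equals the pooled mean. So $\widehat m_n$ is inconsistent.

b) Let $S_n=\sum_{i\le n}N_i$ and $\widehat P_n=S_n^{-1}\sum_{i\le n}\Phi_i$. Applying (3.1) to the $i$-th sequence at $\ell=N_i$ and summing gives

$$\|\widehat P_n-P\|_{\mathcal H}\le2^{-p}+2^{4p}\,\frac n{S_n}\cdot\frac1n\sum_{i\le n}\Gamma_i\qquad\text{for all }p. \tag{3.3}$$

As $S_n/n\to\infty$ a.s., we can choose $n(1)<n(2)<\dots$, depending only on $q$, with

$$\Pr\Big(\inf_{n\ge n(p)}S_n/n<2^{5p}\Big)\le2^{-p}.$$

Put $p_n=p$ for $n(p)\le n<n(p+1)$, and $p_n=1$ for $n<n(1)$. Almost surely, $S_n\ge2^{5p_n}n$ for all large $n$. The $\Gamma_i$ are iid and integrable, so (3.3) gives $\|\widehat P_n-P\|_{\mathcal H}=O(2^{-p_n})$ a.s. With $\beta_n=K_n=p_n$, both terms in Lemma 3.1 b) tend to zero. □

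**Remark 3.3** *a) For independent processes no moment of $N$ is needed. The pooled points are then the first $S_n$ terms of one iid sequence, and $\liminf S_n/n>0$. By (3.1), $\|\widehat P_n-P\|_{\mathcal H}=O(n^{-1/5})$ a.s., so every sieve with $\beta_nK_n=o(n^{1/10})$ is strongly consistent.*

*b) A point process does not record the order of its points. If $q_0>0$, then $u=0$ in Theorem 2.3, and all lower bounds in this paper remain valid when the order is revealed. If $q_0=0$, revealing the order changes the problem, because $Z_{11},\dots,Z_{n1}$ is then an observed iid sample.*

*c) Theorem 2.1 b) relies on rare replications in which selection has little effect. In this respect it resembles identification at infinity in selection models (Chamberlain (1986)).*

## 4 Minimax rates for smooth regression functions

Fix $s>0$ and a ball centred at $0$ in the Hölder space of smoothness $s$ on $[0,1]^k$. Let $\mathcal M_s$ consist of its members with $|f|\le1$. Define

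$$\mathcal R_n(q)=\inf_{m_n}\sup E\|m_n-m\|^2,$$

where the supremum is over all laws $P$ on $[0,1]^k\times[-1,1]$ with $m\in\mathcal M_s$, and over all $(P,q)$-processes. Put $\rho=2s/(2s+k)$. The classical rate for $n$ iid observations is $n^{-\rho}$ (Stone (1982)). By Theorem 2.1 a), $\mathcal R_n(q)$ is bounded away from zero if $N$ has an exponential moment. In this section constants may depend on $q$ and $\mathcal M_s$, and tail conditions refer to $j\to\infty$.

**Theorem 4.1 (Minimax rates under arbitrary dependence)**

*a) If $\bar q(j)\asymp j^{-a}$ with $a>1$, then*

$$\mathcal R_n(q)\asymp\delta_n:=\Big(\frac{(\log n)^{a-1}}n\Big)^{\frac{2s}{2as+k}}.$$

*The lower bound holds for every nondegenerate $q$ with $\bar q(j)=O(j^{-a})$.*

*b) If $-\log\bar q(j)\asymp j^\gamma$ with $0<\gamma<1$, then $\mathcal R_n(q)\asymp(\log n)^{1-1/\gamma}$.*

*c) If $\bar q(j)\asymp j^{-a}$ with $0<a\le1$, then $\mathcal R_n(q)\asymp n_a^{-\rho}$, where $n_a=n^{1/a}$ for $a<1$ and $n_1=n\log n$. This is also the minimax rate for independent processes.*

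*All upper bounds are attained by one estimator, which depends on $\mathcal M_s$ but not on $q$.*

In particular, suppose that the moment condition of Döhler and Rüschendorf is kept and independence is dropped. Then no estimator attains even the rate $n^{-1/6}$, however large $s$ is.

The estimator is least squares on the large replications only. For $S\in\mathbb N$ let $\mathcal G_S\subset\mathcal M_s$ be an $S^{-\rho/2}$-net in the supremum norm with $\log|\mathcal G_S|\le CS^{1-\rho}$. Such nets exist by the Kolmogorov–Tikhomirov bound (van der Vaart and Wellner (1996, Theorem 2.7.1)). For $I\subset\{1,\dots,n\}$ put

$$S_I=\sum_{i\in I}N_i,\qquad r(I)=\frac{|I|\log n}{S_I}+S_I^{-\rho},$$

with $r(I)=\infty$ if $S_I=0$. Let $\widehat I$ minimize $r(I)$, and let $\widetilde m_n$ be the least squares estimator over $\mathcal G_{S_{\widehat I}}$ based on $(\Phi_i)_{i\in\widehat I}$. If no point is observed, set $\widetilde m_n=0$. Write $r_n=\min(1,r(\widehat I))$.

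**Proposition 4.2** *For $n\ge2$, every process in the definition of $\mathcal R_n(q)$, and every integer $t\ge1$ with $\bar q(t)>0$,*

$$E\|\widetilde m_n-m\|^2\le C(Er_n^2)^{1/2}\le C'\Big(\frac{\log n}t+(nt\bar q(t))^{-\rho}+e^{-n\bar q(t)/16}\Big). \tag{4.1}$$

**Proof:** For $f\in\mathcal M_s$ let $d_f=\|f-m\|^2$ and $\xi_f=(y-f(x))^2-(y-m(x))^2$. Then $|\xi_f|\le4$, $\int\xi_f\,dP=d_f$ and $\int\xi_f^2\,dP\le16d_f$. Since $e^x\le1+x+x^2$ for $|x|\le1$, both functions

$$\zeta_f^+=\xi_f-\tfrac32d_f,\qquad\zeta_f^-=\tfrac12d_f-\xi_f$$

satisfy $\int e^{\zeta/32}dP\le1$. For either of them put

$$U_i(\zeta)=\sup_{\ell\ge0}\exp\Big(\frac1{64}\sum_{j\le\ell}\zeta(Z_{ij})\Big).$$

The maximal inequality for nonnegative supermartingales gives $\Pr(U_i>x)\le x^{-2}$, so $EU_i\le2$. Simultaneously for all $I$,

$$n^{-|I|}\exp\Big(\frac1{64}\sum_{i\in I}\int\zeta\,d\Phi_i\Big)\le\Xi(\zeta):=\prod_{i=1}^n\Big(1+\frac{U_i(\zeta)}n\Big),$$

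and $E\,\Xi(\zeta)\le e^2$. Define

$$\Xi^*=\sum_{S\ge1}\frac1{S^2|\mathcal G_S|}\sum_{f\in\mathcal G_S}\big(\Xi(\zeta_f^+)+\Xi(\zeta_f^-)\big).$$

Then $\Xi^*\ge1$ and $E\,\Xi^*\le4e^2$. For all $I$, $S$ and $f\in\mathcal G_S$,

$$\frac1{64}\sum_{i\in I}\int\zeta_f^\pm\,d\Phi_i\le|I|\log n+CS^{1-\rho}+\log\Xi^*. \tag{4.2}$$

Take $I=\widehat I$ and $S=S_I\ge1$, and choose $f^*\in\mathcal G_S$ with $d_{f^*}\le S^{-\rho}$. Add (4.2) for $\zeta^-_{\widetilde m_n}$ and for $\zeta^+_{f^*}$. The empirical loss of $\widetilde m_n$ is at most that of $f^*$, so

$$d_{\widetilde m_n}\le3S^{-\rho}+\frac{256}S\big(|I|\log n+CS^{1-\rho}+\log\Xi^*\big).$$

As $d_{\widetilde m_n}\le4$ always, we obtain $d_{\widetilde m_n}\le Cr_n(1+\log\Xi^*)$. The Cauchy–Schwarz inequality gives the first bound in (4.1).

For the second bound take $I=\{i:N_i\ge t\}$. By the Chernoff bound, $|I|\ge n\bar q(t)/2$ outside an event of probability at most $e^{-n\bar q(t)/8}$. Since $S_I\ge t|I|$, the claim follows. □

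Proposition 4.2 suggests discarding replications with fewer than about $\eta^{-2}\log n$ points when the desired accuracy is $\eta$. The next result shows that about this many points can indeed be made uninformative. Let $d_{TV}$ denote total variation distance.

**Proposition 4.3** *Let $\bar q(j)=O(j^{-a})$ with $a>0$, and let $\alpha\ge1$. There are $\kappa,C,\eta_1>0$, depending only on $q$ and $\alpha$, with the following property. Let $0<\eta\le\eta_1$ and $t=\lfloor\kappa\eta^{-2}\log(1/\eta)\rfloor$. For all laws $Q$ and $P=(1+\psi)Q$ with $|\psi|\le\eta$, there is a $(P,q)$-process whose law $\mathcal L$ satisfies*

$$d_{TV}\big(\mathcal L,\Pi(Q^t\otimes P^{\mathbb N})\big)\le C\eta^\alpha.$$

**Proof:** By the tail assumption and (2.1), there is $b>0$ with $H(j+1)\ge b\log(j+2)$ for all $j\ge\ell_1$. Put

$$\kappa=\min\Big(\frac b4,\frac{b^2}{8(\alpha+1)}\Big).$$

Let $\eta$ be so small that $\eta\le\min(\eta_0,b/8)$ and $t\ge\max(\ell_1,1/\eta)$. On $\mathcal Z^{\mathbb N}$ define

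$$\Lambda_j=\prod_{i\le j}(1+\psi(z_i)),\qquad\tau=t\wedge\inf\{j\ge\ell_1:(1-\eta)\Lambda_j<\bar q(j+1)\}.$$

Let $W$ be the law under which, given the past, $z_j$ is drawn from $Q$ if $j\le\tau$ and from $P$ otherwise. Then $W_{\ell_1}=Q^{\ell_1}$ and $dW_j/dP^j=1/\Lambda_{j\wedge\tau}$.

We first verify (2.3). Let $j>\ell_1$ and $i=j\wedge\tau$. If $i>\ell_1$, then $\ell_1\le i-1<\tau$, so

$$\Lambda_i\ge(1-\eta)\Lambda_{i-1}\ge\bar q(i)\ge\bar q(j).$$

If $i=\ell_1$, then $\Lambda_i\ge(1-\eta_0)^{\ell_1}\ge\bar q(j)$ by (2.2). Theorem 2.3 now shows that $\mathcal L=\Pi(W)$ is the law of a $(P,q)$-process.

The laws $W$ and $Q^t\otimes P^{\mathbb N}$ agree on $\{\tau=t\}$, so it remains to bound $Q^t(\tau<t)$. Since $x/\log(x+2)$ is increasing,

$$j\eta^2\le\kappa\log(j+2)\qquad\text{for }j\le t. \tag{4.3}$$

Suppose that $\tau=j<t$. Using $\log(1+x)\ge x-x^2$ for $|x|\le\frac12$, we get

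$$\sum_{i\le j}\psi(z_i)<-b\log(j+2)+2\eta+j\eta^2\le-\frac b2\log(j+2).$$

This is impossible unless $j>b/(2\eta)$. By Hoeffding's inequality and (4.3), its $Q^t$-probability is at most

$$\exp\Big(-\frac{b^2\log^2(j+2)}{8j\eta^2}\Big)\le(j+2)^{-\alpha-1}.$$

Summing over $j>b/(2\eta)$ gives $Q^t(\tau<t)\le(2\eta/b)^\alpha$. □

**Proof of Theorem 4.1:** For a) and c) we use the usual hypercube. Let $\varphi\ne0$ be smooth with support in $(0,1)^k$. For $J\ge2^{1/s}$, $J\in\mathbb N$, and signs $\sigma=(\sigma_v)$ indexed by $v\in\{0,\dots,J-1\}^k$, put

$$\eta=J^{-s},\qquad f_\sigma(x)=\eta\sum_v\sigma_v\varphi(Jx-v),\qquad P_\sigma=(1+yf_\sigma(x))Q_0,$$

with $Q_0$ as in the proof of Theorem 2.1. Scale $\varphi$, independently of $J$, so that $|\varphi|\le1$ and all $f_\sigma\in\mathcal M_s$. The regression function of $P_\sigma$ is $f_\sigma$. If $\sigma$ and $\sigma'$ differ in one coordinate, then

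$$\mathrm{KL}(P_\sigma,P_{\sigma'})\le\int\frac{(f_\sigma-f_{\sigma'})^2}{1-f_{\sigma'}^2}\,dx\le6\eta^{2+k/s}. \tag{4.4}$$

Suppose that the laws of the data are within total variation distance $3/4$ for all such neighbours. By Assouad's lemma (Tsybakov (2009, Theorem 2.12)), every estimator of $\sigma$ then makes at least $J^k/8$ errors in expectation for some $\sigma$. Estimating each $\sigma_v$ by the closer of the two bumps gives

$$\mathcal R_n(q)\ge\frac{\eta^2}8\int\varphi^2dx. \tag{4.5}$$

a) For the upper bound take $t=\lceil\delta_n^{-1}\log n\rceil$ in (4.1). Then $nt\bar q(t)\asymp\delta_n^{-1/\rho}$, and $n\bar q(t)\asymp\delta_n^{-k/(2s)}/\log n$ grows polynomially. The risk is therefore $O(\delta_n)$.

For the lower bound fix $\alpha\ge1$ with $n\delta_n^{\alpha/2}\to0$. Take $J=\lceil C_1\delta_n^{-1/(2s)}\rceil$ with a constant $C_1\ge1$. Let $t$ and the laws $\mathcal L_\sigma$ be given by Proposition 4.3 for $Q_0$ and $P_\sigma$. Write $\Pi_\sigma=\Pi(Q_0^t\otimes P_\sigma^{\mathbb N})$. Then $d_{TV}(\mathcal L_\sigma^n,\Pi_\sigma^n)\le Cn\eta^\alpha\to0$ uniformly in $\sigma$.

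Under $\Pi_\sigma$, only points with index above $t$ depend on $\sigma$, and $E(N-t)_+\le Ct^{1-a}$. Revealing the order of the points can only increase the divergence. For neighbours, (4.4) therefore gives

$$\mathrm{KL}(\Pi_\sigma^n,\Pi_{\sigma'}^n)\le Cnt^{1-a}\eta^{2+k/s}\le C'\frac{n\eta^{2a+k/s}}{(\log(1/\eta))^{a-1}}\le C''C_1^{-(2as+k)}.$$

The last step uses $\eta^2\le C_1^{-2s}\delta_n$ and $\log(1/\eta)\ge c\log n$, and $C''$ does not depend on $C_1$. Choose $C_1$ so that the right side is at most $\frac12$. By Pinsker's inequality, $d_{TV}(\mathcal L_\sigma^n,\mathcal L_{\sigma'}^n)\le\frac12+o(1)$. Since $\eta^2\asymp\delta_n$, (4.5) proves the claim.

b) For the upper bound take $t=\lfloor c(\log n)^{1/\gamma}\rfloor$ in (4.1), with $c$ so small that $\bar q(t)\ge n^{-1/2}$.

For the lower bound choose $c_1>0$ with $H(j)\ge c_1j^\gamma$ for all $j>\ell_0$. Put

$$t=\lceil(2c_1^{-1}\log n)^{1/\gamma}\rceil,\qquad C_2=1+(4\pi/h_0)^2,\qquad\eta^2=\frac{c_1t^{\gamma-1}}{2C_2}.$$

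Let $d=\lfloor h_0/(4\eta)\rfloor$, $\theta=\pi/(2d)$ and $P_\pm=(1\pm\eta y)Q_0$. For large $n$ the constants $\pm\eta$ lie in $\mathcal M_s$, and we have $\eta\le\eta_0$, $t>\ell_1$ and $d\ge\max(2,\ell_1,h_0/(8\eta))$.

We construct laws $W^\pm$ with the same first $t$ coordinates. The $x_j$ are iid uniform and independent of the responses, and $y_1,\dots,y_{\ell_1}$ are independent fair signs. For $\ell_1<j\le t$, the sum $v_j=y_{\ell_1+1}+\dots+y_j$ starts from $0$ and moves from $v$ to $v'\in\{v-1,v+1\}$ with probability

$$\frac{\cos(\theta v')}{2\cos\theta\,\cos(\theta v)}.$$

This is the classical Doob transform of simple random walk that stays in $(-d,d)$. After time $t$ the points are iid with law $P_\pm$.

For $\ell_1<j\le t$ the product of the transition probabilities telescopes, so

$$dW_j^\pm/dQ_0^j\le(\cos\theta)^{-j}\le e^{\theta^2j}.$$

On the support of $W_j^\pm$ we have $|y_1+\dots+y_j|\le2d$, and hence

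$$dP_\pm^j/dQ_0^j\ge\exp(-2d\eta-j\eta^2).$$

The density $dW_j^\pm/dP_\pm^j$ does not change after time $t$. Thus for all $j>\ell_1$,

$$\log\frac{dW_j^\pm}{dP_\pm^j}\le\frac{h_0}2+C_2\eta^2(j\wedge t)\le\frac{h_0}2+\frac{c_1j^\gamma}2\le H(j).$$

By Theorem 2.3, $\Pi(W^\pm)$ is the law of a $(P_\pm,q)$-process. The two laws of the sample are within total variation distance $n\bar q(t)\le1/n$, while the regression functions are $\pm\eta$. Le Cam's two-point bound gives $\mathcal R_n(q)\ge c\eta^2\asymp(\log n)^{1-1/\gamma}$.

c) Let $a<1$ and $N^*=\max(1,N_1,\dots,N_n)$. Using only the largest replication gives $r_n\le(\log n)/N^*+(N^*)^{-\rho}$. For $p>0$,

$$E(N^*)^{-p}\le\int_0^\infty px^{-p-1}e^{-cnx^{-a}}dx=C_pn^{-p/a}.$$

Hence $(Er_n^2)^{1/2}=O(n^{-\rho/a})$.

For $a=1$ fix $\rho<\rho'<\rho''<1$ and take $I=\{i:N_i\ge n^{\rho'}\}$. By the Chernoff bound, outside an event of probability at most $n\exp(-cn^{1-\rho''})$,

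$$S_I\ge\sum_{n^{\rho'}\le j\le n^{\rho''}}\#\{i:N_i\ge j\}\ge c'n\log n.$$

Then $r(I)\le n^{-\rho'}\log n+C(n\log n)^{-\rho}$. In both cases Proposition 4.2 gives the upper bound.

For the lower bound consider independent $(P_\sigma,q)$-processes. If $x=Cn^{1/a}$ with $C$ large, then $\Pr(\max_iN_i>x)\le\frac14$ and $nE(N\wedge x)\le C'n_a$. By Markov's inequality, $S_n\le4C'n_a$ with probability at least $\frac12$. Take $J=\lceil C_1n_a^{1/(2s+k)}\rceil$ with $C_1$ large. Conditionally on any sizes in this event, (4.4) and Pinsker's inequality put neighbouring laws within total variation distance $\frac12$. Their unconditional distance is therefore at most $\frac34$, and (4.5) gives $\mathcal R_n(q)\ge cn_a^{-\rho}$. □
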